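\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\thmref}[1]{Theorem~\ref{#1}}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\title{A non-uniform Littlewood-Offord inequality for symmetric random walks on groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S_n=X_1\cdots X_n$ be a product of independent, identically distributed symmetric random elements of a countable group. Let $g$ have word length at least $k\geq1$ with respect to the support of $X_1$, where $k\equiv n \pmod 2$. Suppose that $X_1$ is uniform on a finite set of non-identity elements, or that all its values have order at least $2k-1$. We prove that $\Pb(S_n=g)$ is at most the probability that simple random walk on a cycle of length $2k$ is opposite its starting point at time $n$. The bound holds for simple random walk on every vertex-transitive graph, and it is the optimal form of the Carne-Varopoulos inequality for these graphs. Up to an absolute constant it holds for every Markov chain with a symmetric transition matrix. In torsion-free groups we obtain the non-uniform Littlewood-Offord inequality of Dzindzalieta and Ju\v skevi\v cius with an extra factor $2$. An example shows that if the steps are not identically distributed, there may be no decay in $k$ at all.
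\end{abstract}

\section{Introduction}

Write $R_n=\varepsilon_1+\cdots+\varepsilon_n$, where the $\varepsilon_i$ are independent uniform random signs. Throughout, $n$ and $k$ are positive integers, and $m$ is the element of $\{k,k+1\}$ that has the parity of $n$. A random element $X$ of a group is \emph{symmetric} if $X$ and $X^{-1}$ have the same law. For a symmetric stochastic matrix $P$ on a countable set, $d(x,y)$ is the least $j$ with $P^j(x,y)>0$. Vertex-transitive graphs are assumed to be simple, connected and locally finite.

Erd\H{o}s \cite{ELO} and Kleitman \cite{kleitman} showed that a sum of $n$ non-zero vectors with random signs takes no value with probability above $\binom{n}{\lfloor n/2\rfloor}/2^n$. Dzindzalieta and Ju\v skevi\v cius \cite{DJ} determined how this improves away from the origin.

\begin{theorem}[\cite{DJ}]\label{known}
Let $v_1,\ldots,v_n$ be non-zero vectors of Euclidean length at most $1$ and let $k=\lceil \|x\|_2\rceil\geq 1$. Then
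$$\Pb(\varepsilon_1v_1+\cdots+\varepsilon_nv_n=x)\leq \Pb(R_n=m).$$
\end{theorem}

The one-dimensional case goes back to \cite{DJS}, and Luh and Xiang \cite{LX} extended the theorem to all norms. The uniform bound is known to need much less than a normed space. After the work of Tiep and Vu \cite{Tiep} on matrix groups, Ju\v skevi\v cius and \v Semetulskis \cite{JS} proved that it holds in every torsion-free group, and they found its optimal form in the presence of torsion.

We ask how far \thmref{known} can be taken in the same direction. The norm is replaced by the word length $|g|$, the least number of possible steps whose product is $g$. This covers every subadditive length function $\|\cdot\|$ for which the steps have length at most $1$, since then $|g|\geq\lceil\|g\|\rceil$. The literal extension fails as badly as it can.

\begin{theorem}\label{klein}
There is a torsion-free group with generators $a,b$ that has the following property. For each $n$ there are $g_1,\ldots,g_n\in\{a,b\}$ and an element $g$ of word length $n$ in $a^{\pm1},b^{\pm1}$ such that
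$$\Pb(g_1^{\varepsilon_1}\cdots g_n^{\varepsilon_n}=g)=\binom{n}{\lfloor n/2\rfloor}\Big/2^n.$$
\end{theorem}

Thus the uniform bound is attained at the largest possible distance, where \thmref{known} would give $2^{-n}$. We therefore turn to identically distributed steps. The walk then has a symmetric transition matrix, and the classical estimate is the Carne-Varopoulos inequality \cite{Carne,Var} (see also \cite[Chapter 13]{LP}):
\begin{equation}\label{CV}
P^n(x,y)\leq \Pb(|R_n|\geq k)\qquad\text{if } d(x,y)\geq k.
\end{equation}
Its right-hand side is a tail probability, so it says little when $k=O(\sqrt n)$. The method of Hebisch and Saloff-Coste \cite{HSC} turns a uniform bound $O(n^{-1/2})$ into $O(n^{-1/2}e^{-ck^2/n})$ for some $c>0$. In continuous spaces, Sikora \cite{Sikora} used the wave equation to obtain estimates of this kind with the optimal exponent, up to constant factors. For $n=k$ the problem is that of counting shortest paths, for which see Benjamini and Tzalik \cite{BT}.

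Our main result gives the exact bound, at every time and distance, for all Cayley graphs and more generally for all vertex-transitive graphs.

\begin{theorem}\label{main}
Let $P$ be the transition matrix of simple random walk on a vertex-transitive graph $\Gamma$, and let $d(x,y)\geq k$. Then
\begin{equation}\label{cycle}
P^n(x,y)\leq \Pb(R_n\equiv m \bmod 2m).
\end{equation}
For $n\geq m\geq2$, equality holds if and only if $\Gamma$ is the cycle of length $2m$ and $x,y$ are opposite vertices. If $\Gamma$ is infinite, then
\begin{equation}\label{line}
P^n(x,y)\leq 2\,\Pb(R_n=m).
\end{equation}
\end{theorem}

For $\sqrt n\leq k\leq n$ the right-hand side of \eqref{cycle} has order $\Pb(R_n=m)$, and it improves \eqref{CV} by a factor of order $n/k$. For $k\leq\sqrt n$ it has order $1/k$. In fact it never exceeds $1/m$, and it tends to $1/m$ as $n$ grows with fixed parity. Hence
\begin{equation}\label{sup}
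\sup P^n(x,y)=\frac1k,
\end{equation}
where the supremum is over all $n$, all vertex-transitive graphs and all pairs with $d(x,y)\geq k$. The corresponding supremum for symmetric Euclidean vectors is $\Pb(R_{k^2}=k)\sim\sqrt{2/(\pi e)}\,/k$, by \cite[Theorem 3]{DJ}. By Stirling's formula, \eqref{line} gives $P^n(x,y)=O(n^{-1/2}e^{-k^2/(2n)})$ with one absolute constant for all infinite vertex-transitive graphs.

If the steps have large order, their distribution need not be uniform.

\begin{theorem}\label{groups}
Let $X_1,\ldots,X_n$ be independent, identically distributed symmetric random elements of a countable group $G$. Let $S_n=X_1\cdots X_n$ and $|g|\geq k$. If every value of $X_1$ has order at least $2m-1$ (possibly infinite), then
$$\Pb(S_n=g)\leq\Pb(R_n\equiv m\bmod 2m).$$
If every value of $X_1$ has infinite order, then $\Pb(S_n=g)\leq2\,\Pb(R_n=m)$.
\end{theorem}

The first inequality is attained in $\Z_{2m}$. The second says that, for identically distributed non-identity steps, the bound of \thmref{known} holds in every torsion-free group up to a factor $2$. Simple random walk on $\Z$ shows that the best factor, here and in \eqref{line}, is at least $1$. We do not know whether it equals $1$.

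At the cost of an absolute constant, the assumptions on transitivity and on orders can be dropped.

\begin{theorem}\label{general}
There is an absolute constant $C$ such that, for every symmetric stochastic matrix $P$ on a countable set and all $x,y$ with $d(x,y)\geq k$,
$$P^n(x,y)\leq C\,\Pb(R_n\equiv m\bmod 2m).$$
\end{theorem}

This applies to every symmetric random walk on a countable group and to simple random walk on every regular graph. The cycle shows that the order of the bound is optimal for all $n$ and $k$.

\medskip\noindent
\textbf{Remark.} Inequality \eqref{CV} holds for every reversible chain in which $x$ and $y$ have the same stationary weight, but \thmref{general} does not. Take a path of length $k$ with ends $x,y$ and attach $N$ leaves to each end. Along $n\equiv k \pmod 2$, simple random walk on this tree has $P^n(x,y)\to(N+1)/(2N+k)$, which is close to $1/2$ for large $N$.

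\medskip
Carne proved \eqref{CV} by expanding $t^n$ in Chebyshev polynomials, with coefficients given by the law of $R_n$. Our main step is to stop this expansion when $|R_j|$ first reaches $m$. This reduces the problem to return probabilities and loses nothing on the cycle. The return probabilities are then bounded by an induction of the kind used in \cite{JS}, together with Mader's theorem \cite{Mader} on edge-connectivity. In \thmref{general} the return probabilities can stay close to $1$ for a long time, so other arguments are needed. One of them adapts the product invariant with which Gollin et al.\ \cite{tea} showed that repeated averaging across edges moves at most $1/(k+1)$ of a unit mass to a vertex at distance $k$.

\section{Proofs}

We begin with the example, which needs no preparation.

\medskip\noindent
\textit{Proof of \thmref{klein}.}\, Consider the Klein bottle group, generated by the isometries
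$$a(s,t)=(-s,t+1),\qquad b(s,t)=(2-s,t+1)$$
of the plane. Each of its elements has the form $(s,t)\mapsto((-1)^js+c,\,t+j)$ with $j\in\Z$. An element of finite order has $j=0$ and then $c=0$, so the group is torsion-free. The element $z=a^2=b^2$ is central and has infinite order. Moreover $a^{-1}=az^{-1}$ and $b^{-1}=bz^{-1}$.

Let $g_i=a$ for odd $i$ and $g_i=b$ for even $i$, and put $w=g_1\cdots g_n$. Then
$$g_1^{\varepsilon_1}\cdots g_n^{\varepsilon_n}=wz^{-N},$$
where $N$ is the number of negative signs. So $g=wz^{-\lfloor n/2\rfloor}$ has the required probability. On the first coordinate, $a^{\pm1}$ and $b^{\pm1}$ act as the two generating reflections of the infinite dihedral group, and $z$ acts trivially. The image of $g$ in that group is a reduced word of length $n$. Hence $|g|=n$. \qed

\medskip
From now on $P$ is a symmetric stochastic matrix on a countable set $V$. It is a self-adjoint contraction of $\ell^2(V)$. Let $T_j$ be the Chebyshev polynomial defined by $T_j(\cos\theta)=\cos j\theta$. Then $\|T_j(P)\|\leq1$. Also, $q(P)(x,y)=0$ for every polynomial $q$ of degree less than $d(x,y)$. Put
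$$\tau=\min\{j:\ |R_j|=m\}.$$
Note that $\tau\equiv m\equiv n\pmod 2$.

\begin{lemma}\label{stop}
If $d(x,y)\geq k$, then
\begin{align}
P^n(x,y)&=\sum_{j\leq n}\Pb(\tau=j)\,\big(T_m(P)P^{n-j}\big)(x,y)\label{identity}\\
&\leq\sum_{j\leq n}\Pb(\tau=j)\sqrt{P^{n-j}(x,x)\,P^{n-j}(y,y)}.\label{transfer}
\end{align}
\end{lemma}

\noindent\textit{Proof.}\, For every integer $i$ we have $T_{|i+1|}(t)+T_{|i-1|}(t)=2tT_{|i|}(t)$. Therefore $t^{n-j}T_{|R_j|}(t)$, $0\leq j\leq n$, is a martingale for each $t$. Stopping it at $\min(\tau,n)$ gives the polynomial identity
$$t^n=\sum_{j\leq n}\Pb(\tau=j)\,T_m(t)\,t^{n-j}+\E\big[T_{|R_n|}(t);\ \tau>n\big].$$
On the event $\tau>n$ we have $|R_n|\leq m-2<k$ by parity. So the last term has degree less than $k$, and substituting $P$ for $t$ gives \eqref{identity}. Only even values $n-j=2i$ occur in the sum, and
$$\big(T_m(P)P^{2i}\big)(x,y)=\langle P^i\one_x,\,T_m(P)P^i\one_y\rangle\leq\|P^i\one_x\|_2\,\|P^i\one_y\|_2.$$
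Since $\|P^i\one_x\|_2^2=P^{2i}(x,x)$, this proves \eqref{transfer}. \qed

\medskip
For a finite set $W\subset V$ write
$$\partial W=\sum_{u\in W,\ v\notin W}P(u,v).$$
We call $P$ \emph{bipartite} if $V$ splits into two sides so that every step changes the side. The next lemma is a form of the induction in \cite{JS}; compare also the method of Lov\'asz and Simonovits \cite{LS}.

\begin{lemma}\label{return}
Let $P$ be bipartite and let $r$ be a positive integer. Suppose that $\partial W\geq1$ whenever $0<|W|<2r$. Then for all $x\in V$ and all even $j\geq0$,
$$P^j(x,x)\leq\Pb(R_j\equiv0\bmod 2r).$$
\end{lemma}

\noindent\textit{Proof.}\, For $j\geq0$ and $0\leq a\leq r$, let $F_j(a)$ be the largest value of $P^j(x,A)$ over sets with $|A|\leq a$. We claim that
\begin{equation}\label{recursion}
F_{j+1}(a)\leq\tfrac12\big(F_j(a-1)+F_j(a+1)\big)\qquad(0<a<r).
\end{equation}
List the support of $P^j(x,\cdot)$ as $v_1,v_2,\ldots$ so that the numbers $f_i=P^j(x,v_i)$ are non-increasing. These vertices lie on one side. Let $A$ be a non-empty subset of the other side with $|A|\leq a$, and put $h_i=P(v_i,A)$. If the list is finite, extend $(f_i)$ and $(h_i)$ by zeros.

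We have $h_i\leq1$, and $\sum_ih_i\leq a$ by the symmetry of $P$. Let $B$ consist of the $v_i$ with $i\leq a$. Since $0<|A\cup B|<2r$,
$$2(h_1+\cdots+h_a)=|A|+|B|-\partial(A\cup B)\leq2a-1.$$
Thus the partial sums of $(h_i)$ are at most those of the sequence that consists of $a-1$ ones, two halves and then zeros. Summation by parts gives
$$P^{j+1}(x,A)=\sum_if_ih_i\leq f_1+\cdots+f_{a-1}+\tfrac12(f_a+f_{a+1}),$$
which proves \eqref{recursion}.

Now let $\Phi_j(a)=\Pb\big(R_j\in(-a,a]+2r\Z\big)$. For $0<a<r$, the identity
$$\one_{(-a-1,a-1]}+\one_{(-a+1,a+1]}=\one_{(-a+1,a-1]}+\one_{(-a-1,a+1]}$$
shows that $\Phi$ satisfies \eqref{recursion} with equality. Also $F_0=\Phi_0$, $F_j(0)=\Phi_j(0)=0$ and $F_j(r)\leq1=\Phi_j(r)$. By induction, $F_j\leq\Phi_j$ for all $j$. For even $j$ we have $\Phi_j(1)=\Pb(R_j\equiv0\bmod2r)$, and the lemma follows. \qed

\medskip
To apply \lemref{return} we pass to the \emph{double cover} of $P$. This is the symmetric bipartite chain on $V\times\Z_2$ that moves from $(u,i)$ to $(v,i+1)$ with probability $P(u,v)$. At even times it has the same return probabilities as $P$. Put $\tilde x=(x,0)$ and $\tilde y=(y,n\bmod 2)$. The probability of moving from $\tilde x$ to $\tilde y$ in $n$ steps is $P^n(x,y)$. If $d(x,y)\geq k$, then $d(\tilde x,\tilde y)\geq m$ by parity.

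Suppose that the hypothesis of \lemref{return} holds in the components of $\tilde x$ and $\tilde y$. The two lemmas and the strong Markov property then give
\begin{equation}\label{combined}
\begin{split}
P^n(x,y)&\leq\sum_{j\leq n}\Pb(\tau=j)\,\Pb(R_{n-j}\equiv0\bmod2r)\\
&=\Pb(\tau\leq n,\ R_n\equiv R_\tau\bmod 2r).
\end{split}
\end{equation}
For $r=m$ the right-hand side equals $\Pb(R_n\equiv m\bmod2m)$. For $r>n$ it is at most $\Pb(|R_n|=m)=2\Pb(R_n=m)$.

\medskip\noindent
\textit{Proof of \thmref{main}.}\, We may assume that $P^n(x,y)>0$. Let $\tilde\Gamma$ be the component of the double cover that contains $\tilde x$ and $\tilde y$. It is a bipartite vertex-transitive graph, say of degree $\Delta$.

We first show that every non-empty finite proper subset $W$ of $\tilde\Gamma$ has $\partial W\geq1$. This is Mader's theorem \cite{Mader}. We include the standard argument, which also covers infinite graphs. Suppose that some non-empty finite set has $\partial W<1$, and take such a $W$ of least size. It suffices to prove that $W$ is the whole graph. Let $W'$ be the image of $W$ under an automorphism. Checking edge by edge, we see that
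$$\partial(W\setminus W')+\partial(W'\setminus W)\leq\partial W+\partial W'<2.$$
By minimality, $W'$ is equal to $W$ or disjoint from it. So the automorphisms that preserve $W$ act transitively on $W$, and all vertices of $W$ have the same number $b$ of neighbours outside $W$. As the graph is simple, $\Delta\leq b+|W|-1$. If $b\geq1$, then $\Delta\leq b|W|=\Delta\,\partial W$, a contradiction. Hence $b=0$ and $W$ is the whole graph.

Next we show that $\tilde\Gamma$ has at least $2m$ vertices. Let $B_i$ be the ball of radius $i$ about $\tilde x$. For $i<m$ it is finite and misses $\tilde y$. Since the graph is bipartite, no edge joins two vertices of the same sphere. Therefore
$$|B_i\setminus B_{i-1}|=\partial B_{i-1}+\partial B_i\geq2\qquad(0<i<m).$$
Together with $\tilde x$ and $\tilde y$, this gives $2m$ vertices.

It follows that \eqref{combined} holds with $r=m$, which proves \eqref{cycle}. If $\Gamma$ is infinite, then so is $\tilde\Gamma$. In that case \eqref{combined} holds for every $r$, which proves \eqref{line}.

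Opposite vertices of the cycle of length $2m$ clearly give equality in \eqref{cycle}. Conversely, suppose that equality holds and $n\geq m\geq2$. Then $\Pb(\tau=n)>0$, so the term $j=n$ of \eqref{identity} must attain its bound. That is, $T_m(P)(x,y)=1$, and hence $T_m(P)\one_y=\one_x$. In particular $\|T_m(P)\one_y\|_2=1$, so the spectral measure of $\one_y$ is carried by the points $\cos\theta$ with $\sin m\theta=0$. At these points $T_{m-2}=T_2T_m$. Thus
$$T_{m-2}(P)\one_y=T_2(P)\one_x.$$
Evaluating at $x$ and using $m-2<k$, we get $0=2P^2(x,x)-1=2/\Delta-1$. So $\Gamma$ is $\Z$ or a cycle, and $T_m(P)\one_y=\frac12(\one_{y+m}+\one_{y-m})$. We conclude that $x=y+m=y-m\neq y$. Therefore $\Gamma$ is a cycle, $x$ and $y$ are opposite, and $m$ is an odd multiple of $d(x,y)$. Since $d(x,y)\geq m-1$ and $m\geq2$, we have $d(x,y)=m$. \qed

\medskip\noindent
\textbf{Remark.} Let us also verify \eqref{sup}. Take $r=m$ in the proof of \lemref{return}. The differences $D_j(a)=\Phi_j(a)-\Phi_j(a-1)$, $1\leq a\leq m$, sum to $1$. They satisfy $D_{j+1}(a)=\frac12(D_j(a-1)+D_j(a+1))$, where $D_j(0)=D_j(1)$ and $D_j(m+1)=D_j(m)$. By induction they are non-increasing in $a$, so $\Pb(R_n\equiv m\bmod2m)=D_n(m)\leq1/m$. On the other hand, the walk on the cycle of length $2k$ converges to the uniform distribution on a parity class, which has $k$ vertices.

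\medskip\noindent
\textit{Proof of \thmref{groups}.}\, Let $\mu$ be the law of $X_1$ and put $P(u,v)=\mu(u^{-1}v)$. For a finite set $W\subset G\times\Z_2$ in the double cover,
$$\partial W=\sum_s\mu(s)\,\big|W\cdot(s,1)\setminus W\big|.$$
Suppose that $s$ has order at least $2r-1$. Then $(s,1)$ has order at least $2r$, because its order is even or infinite. A set with $0<|W|<2r$ cannot be a union of cosets of the subgroup generated by $(s,1)$. Hence $|W\cdot(s,1)\setminus W|\geq1$. If this holds for all $s$ in the support of $\mu$, then $\partial W\geq1$. Now apply \eqref{combined}, with $r=m$ for the first statement and with $r>n$ for the second. \qed

\medskip
The proof of \thmref{general} has two parts, according to the size of $n/m^2$. For long times we use the following lemma. As mentioned above, its invariant is adapted from \cite{tea}. The use of random sets with prescribed marginals is in the spirit of \cite{MP}.

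\begin{lemma}\label{long}
If $d(x,y)\geq k$, then $P^n(x,y)\leq13/(k+12)$ for all $n$.
\end{lemma}

\noindent\textit{Proof.}\, We may restrict $P$ to the component of $x$. Put $a_v=2+d(x,v)/6$. We prove that for every finite set $A$ and every $n\geq0$,
\begin{equation}\label{invariant}
P^n(x,A)\leq\frac{13}6\Big(1-\prod_{v\in A}\Big(1-\frac1{a_v}\Big)\Big).
\end{equation}
The lemma is the case $A=\{y\}$. If $n\leq1$ and $P^n(x,A)>0$, then $A$ contains a vertex with $a_v\leq13/6$, so the right-hand side is at least $1$.

To pass from $n$ to $n+2$, let $p=P\one_A$ and $q=P^2\one_A$. Let $A'$ be a random set that contains each $v$ independently with probability $q(v)$. It is almost surely finite, since $\sum_vq(v)=|A|$. We have $P^{n+2}(x,A)=\E P^n(x,A')$ and
$$\E\prod_{v\in A'}\Big(1-\frac1{a_v}\Big)=\prod_v\Big(1-\frac{q(v)}{a_v}\Big).$$
With $\ell_v(s)=-\log(1-s/a_v)$, it therefore suffices to show that
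$$\sum_v\ell_v(q(v))\leq\sum_{v\in A}\ell_v(1).$$
By the convexity of $\ell_v$ and the symmetry of $P$, the left-hand side is at most $\sum_u\sum_vP(u,v)\ell_v(p(u))$. The right-hand side equals $\sum_u\sum_{v\in A}P(u,v)\ell_v(1)$. So fix $u$ and put $h=p(u)=P(u,A)$. It is enough to prove that
\begin{equation}\label{local}
\sum_{v\notin A}P(u,v)\,\ell_v(h)\leq\sum_{w\in A}P(u,w)\big(\ell_w(1)-\ell_w(h)\big).
\end{equation}
Both sides vanish if $h\in\{0,1\}$, so let $0<h<1$.

Suppose that $P(u,v)P(u,w)>0$. Then $a_v\geq a_w-\frac13$. Put $c=a_w-\frac{1+h}2$, so that $c\geq1$. We have
$$a_v(a_v-h)=\Big(a_v-\frac h2\Big)^2-\frac{h^2}4\geq\Big(c+\frac16\Big)^2-\frac14\geq c^2.$$
The mean of $1/t$ over an interval $[\alpha,\beta]\subset(0,\infty)$ lies between $2/(\alpha+\beta)$ and $(\alpha\beta)^{-1/2}$. Applying this to $[a_v-h,a_v]$ and to $[a_w-1,a_w-h]$ gives
$$\frac{\ell_v(h)}h\leq\frac1{\sqrt{a_v(a_v-h)}}\leq\frac1c\leq\frac{\ell_w(1)-\ell_w(h)}{1-h}.$$
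Multiply by $P(u,v)P(u,w)$ and sum over $v\notin A$ and $w\in A$. The result is \eqref{local}. \qed

\medskip
For short times we spread the two endpoints over $L$ spheres each, which gains a factor $1/L$. For complex $\zeta$ with $|\zeta|>1$ let
$$K_\zeta=(\zeta-P)^{-1}=\sum_{j\geq0}\zeta^{-j-1}P^j.$$

\begin{lemma}\label{resolvent}
Let $l$ and $L$ be positive integers with $d(x,y)\geq l+2(L-1)$. Then
$$|K_\zeta(x,y)|\leq\frac1{L\,(|\zeta|-1)\,|T_l(\zeta)|}.$$
\end{lemma}

\noindent\textit{Proof.}\, Let $(Y_j)$ be the chain started at $x$, and let $\sigma_i$ be the first time at which it is at distance $i$ from $x$. If $d(x,v)=i<L$, put
$$\alpha(v)=\frac1L\,\E\big[\zeta^{-\sigma_i};\ \sigma_i<\infty,\ Y_{\sigma_i}=v\big],$$
and put $\alpha(v)=0$ otherwise. The sum of $|\alpha|$ over each of the $L$ spheres is at most $1/L$, so $\|\alpha\|_2^2\leq1/L$. If $d(x,w)\geq L-1$, then every path from $x$ to $w$ meets all these spheres. The strong Markov property, averaged over $i$, then gives $K_\zeta(x,w)=\sum_v\alpha(v)K_\zeta(v,w)$.

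Define $\beta$ in the same way from $y$. Since $K_\zeta$ is symmetric, we obtain
$$K_\zeta(x,y)=\sum_{v,w}\alpha(v)K_\zeta(v,w)\beta(w).$$
All pairs that contribute to this sum have $d(v,w)\geq l$. The polynomial $(T_l(\zeta)-T_l(t))/(\zeta-t)$ has degree $l-1$ in $t$, so for these pairs
$$T_l(\zeta)K_\zeta(v,w)=\big(T_l(P)K_\zeta\big)(v,w).$$
The lemma follows from $\|T_l(P)K_\zeta\|\leq1/(|\zeta|-1)$ and $\|\alpha\|_2\|\beta\|_2\leq1/L$. \qed

\medskip\noindent
\textit{Proof of \thmref{general}.}\, Passing to the double cover, we may assume that $d(x,y)\geq m$. Write $Q=\Pb(R_n\equiv m\bmod2m)$. If $n<m$, then $P^n(x,y)=0$. If $n=m$, then \lemref{stop} gives $P^n(x,y)\leq\Pb(\tau=m)=Q$. From now on let $n>m$.

Suppose first that $n>m^2/16$. For odd $j\geq1$, the interval $[jm,(j+2)m)$ contains $m$ integers of the parity of $n$, and $R_n$ takes each of them with probability at most $\Pb(R_n=jm)$. Hence
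$$mQ\geq\Pb(|R_n|\geq m)\geq\Pb\big(|R_n|\geq\min(n,4\sqrt n)\big).$$
The last probability is positive for every $n$ and has a positive limit, so it is bounded below by an absolute constant. Since $P^n(x,y)\leq13/m$ by \lemref{long}, this case is done.

Suppose now that $m<n\leq m^2/16$. Put $\eta=m/n$, so that $\eta<1$ and $m\eta\geq16$. Define $\gamma>0$ by $\tanh\gamma=\eta$, and let
$$\rho=\cosh\gamma=(1-\eta^2)^{-1/2},\qquad L=\lfloor1/\eta\rfloor,\qquad l=m-2(L-1).$$
Then $1/(2\eta)\leq L\leq m/16$ and $l\geq m/2$. Cauchy's formula on the circle $|\zeta|=\rho$ and \lemref{resolvent} give
\begin{equation}\label{cauchy}
P^n(x,y)\leq\frac{\rho^{n+1}\,I}{L(\rho-1)T_l(\rho)},\qquad I=\frac1{2\pi}\int_0^{2\pi}\frac{T_l(\rho)}{|T_l(\rho e^{i\varphi})|}\,d\varphi.
\end{equation}

We first estimate $I$. The positive roots of $T_l$ are the numbers $t_j=\cos\theta_j$ with $\theta_j=(2j-1)\pi/(2l)<\pi/2$. Pairing $t_j$ with $-t_j$, we get
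$$\frac{|T_l(\rho e^{i\varphi})|^2}{T_l(\rho)^2}=\prod_j(1+b_j\sin^2\varphi),\qquad b_j=\frac{4\rho^2t_j^2}{(\rho^2-t_j^2)^2}=\frac{4(1-\eta^2)t_j^2}{(\sin^2\theta_j+\eta^2t_j^2)^2}.$$
If $\theta_j\leq\eta$, then $t_j\geq1/2$ and $b_j\geq b:=(1-\eta^2)/(4\eta^4)$. The number $M$ of such indices satisfies
$$M\geq\frac{l\eta}\pi-\frac12\geq m\eta\Big(\frac1{2\pi}-\frac1{32}\Big)\geq\frac{m\eta}8\geq2.$$
By Bernoulli's inequality, $(1+b\sin^2\varphi)^{M/2}\geq1+\frac12Mb\sin^2\varphi$. Therefore
$$I\leq\frac1{2\pi}\int_0^{2\pi}\frac{d\varphi}{1+\frac12Mb\sin^2\varphi}=\Big(1+\frac{Mb}2\Big)^{-1/2}\leq\frac{8\eta}{\sqrt{n(1-\eta^2)}}.$$

For the other factors in \eqref{cauchy}, note that $\rho/(\rho-1)\leq2/\eta^2$. Also $\gamma\leq\eta/(1-\eta^2)$, so that $(L-1)\gamma\leq1$ and
$$T_l(\rho)=\cosh l\gamma\geq\tfrac12e^{m\gamma-2}.$$
Combining these estimates with $1/L\leq2\eta$, we obtain
$$P^n(x,y)\leq64e^2\,\frac{\rho^ne^{-m\gamma}}{\sqrt{n(1-\eta^2)}}.$$
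Finally put $p=(1+\eta)/2$. Then $np=(n+m)/2$ is an integer strictly between $0$ and $n$, and Stirling's formula gives
$$\Pb(R_n=m)=\rho^ne^{-m\gamma}\binom n{np}p^{np}(1-p)^{n-np}\geq c\,\frac{\rho^ne^{-m\gamma}}{\sqrt{n(1-\eta^2)}}$$
with an absolute constant $c>0$. As $Q\geq\Pb(R_n=m)$, the proof is complete. \qed

\section{Open questions and conjectures}

The bound \eqref{cycle} is exact, but two of our constants are not known to be. The first is the factor that separates our result for torsion-free groups from \thmref{known}.

\medskip\noindent
\textbf{Question 1.} Can the factor $2$ be replaced by $1$ in \eqref{line}? Can it be replaced by $1$ in \thmref{groups} when $G$ is torsion-free?

\medskip
A positive answer would have to use more than the inequality $\partial W\geq1$. To see this, let $k\geq2$ and consider the walk on $\Z_{2k}\times\Z$ that takes a step $(0,\pm1)$ with total probability $1/(2k)$ and a step $(\pm1,0)$ otherwise. Let $W$ be a non-empty finite set. Each copy of $\Z$ that meets $W$ contributes at least $1/(2k)$ to $\partial W$. Each cycle that meets $W$ without being contained in it contributes at least $1-1/(2k)$. Hence $\partial W\geq1$. Nevertheless, the element $g=(k,0)$ has word length $k$ and
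$$\Pb(S_k=g)=2\Big(1-\frac1{2k}\Big)^k\,\Pb(R_k=k)>\Pb(R_k=k).$$

The second constant is the one in \thmref{general}. We know of no symmetric chain that beats the cycle.

\medskip\noindent
\textbf{Conjecture 1.} \thmref{general} holds with $C=1$.

\begin{thebibliography}{99}

\bibitem{ELO} P. Erd\H{o}s. On a lemma of Littlewood and Offord. \emph{Bull. Amer. Math. Soc.}, 51:898--902, 1945.

\bibitem{kleitman} D. J. Kleitman. On a lemma of Littlewood and Offord on the distributions of linear combinations of vectors. \emph{Adv. Math.}, 5:155--157, 1970.

\bibitem{DJ} D. Dzindzalieta and T. Ju\v skevi\v cius. A non-uniform Littlewood-Offord inequality. \emph{Discrete Math.}, 343(7):111891, 2020.

\bibitem{DJS} D. Dzindzalieta, T. Ju\v skevi\v cius and M. \v Sileikis. Optimal probability inequalities for random walks related to problems in extremal combinatorics. \emph{SIAM J. Discrete Math.}, 26:828--837, 2012.

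\bibitem{LX} K. Luh and D. Xiang. A nonuniform Littlewood-Offord inequality for all norms. arXiv:2008.12341, 2020.

\bibitem{Tiep} P. H. Tiep and V. H. Vu. Non-abelian Littlewood-Offord inequalities. \emph{Adv. Math.}, 302:1233--1250, 2016.

\bibitem{JS} T. Ju\v skevi\v cius and G. \v Semetulskis. Optimal Littlewood-Offord inequalities in groups. \emph{Combinatorica}, 39:911--921, 2019.

\bibitem{Carne} T. K. Carne. A transmutation formula for Markov chains. \emph{Bull. Sci. Math. (2)}, 109:399--405, 1985.

\bibitem{Var} N. Th. Varopoulos. Long range estimates for Markov chains. \emph{Bull. Sci. Math. (2)}, 109:225--252, 1985.

\bibitem{LP} R. Lyons and Y. Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.

\bibitem{HSC} W. Hebisch and L. Saloff-Coste. Gaussian estimates for Markov chains and random walks on groups. \emph{Ann. Probab.}, 21:673--709, 1993.

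\bibitem{Sikora} A. Sikora. Sharp pointwise estimates on heat kernels. \emph{Quart. J. Math. Oxford (2)}, 47:371--382, 1996.

\bibitem{BT} I. Benjamini and E. Tzalik. On the number of shortest paths in graphs. arXiv preprint, 2023.

\bibitem{Mader} W. Mader. Minimale $n$-fach kantenzusammenh\"angende Graphen. \emph{Math. Ann.}, 191:21--28, 1971.

\bibitem{tea} J. P. Gollin, K. Hendrey, H. Huang, T. Huynh, B. Mohar, S. Oum, N. Yang, W.-H. Yu and X. Zhu. Sharing tea on a graph. arXiv preprint, 2024.

\bibitem{LS} L. Lov\'asz and M. Simonovits. The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume. In \emph{Proc. 31st IEEE Symposium on Foundations of Computer Science}, 346--354, 1990.

\bibitem{MP} B. Morris and Y. Peres. Evolving sets, mixing and heat kernel bounds. \emph{Probab. Theory Related Fields}, 133:245--266, 2005.

\end{thebibliography}

\end{document}
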